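# Multi-Plane Encirclement on Nearly Circular Orbits Asymptotically Attains the Optimal Sphere-Packing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how many robots can encircle a target inside a spherical shell when each robot must remain on a fixed plane through the target. If the shell is thick compared with the robot radius, the maximum volume fraction tends to $\pi/\sqrt{18}$, the same as for robots at rest. This value is approached by periodic orbits that are arbitrarily close, in position, velocity and acceleration, to uniform circular motions with a common angular speed. The result persists under a time-headway constraint, provided that the shell is also thick compared with the headway distance. Under that constraint, orbits within a bounded number of robot radii of uniform circular motion fill a vanishing fraction of the shell as the headway distance grows relative to the robot radius. The orbits are designed offline. A linear two-neighbor controller reaches them without collisions from sufficiently spread initial radii.

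## 1 Introduction

Encirclement is the task of making a group of robots revolve around a target in order to observe, escort or contain it. A basic question for any encirclement scheme is how many robots it can accommodate safely in a given space.

Most controllers place the group on one circle. Sepulchre et al. (2007) stabilize circular formations in the plane, and Paley (2009) treats collective motion on a sphere. Franchi et al. (2016) encircle a target moving in 3D, on a plane through the target, with guaranteed collision avoidance. A circle of radius $\rho$ holds only about $\pi\rho/r$ robots of radius $r$, and those authors leave encirclement on multiple planes as future work.

Multiple planes are standard in constellation design (Walker, 1970). Avendaño et al. (2020) compute the miss distance between circular orbits and search for well-separated patterns. Arnas and Linares (2021) construct families whose size is proportional to the inverse of the separation, and Lifson et al. (2022) nest orbital shells. Nesting families of linear size gives order $(\rho/r)^2$ robots in a ball that could hold order $(\rho/r)^3$ at rest.

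The difficulty is that any two planes through the target intersect. Rotating a crystal about a fixed axis does not help, since almost none of its points then moves on a plane through the target.

We show that this constraint asymptotically costs no capacity. The contributions are:

- the sharp asymptotic capacity of every shell that is thick relative to the robot radius and the headway distance;
- formations that attain it on nearly circular orbits, with deviation at most $r(\rho/r)^\gamma$ for any fixed $\gamma>0$ when no headway is imposed and the thickness is at least $r\,\mathrm{polylog}(\rho/r)$;
- a proof that deviations of order $r$ give vanishing density when the headway distance is much larger than $r$;
- a two-neighbor controller that is collision-free on an explicit invariant cone.

The construction divides the swarm into flat crystalline lenses. Each lens travels along a great circle and spins once per revolution, which allows each of its robots to remain on a plane. The lenses are laid over one another in a fixed order, so they only need to bend slightly.

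Several ingredients have precedents. Planar clusters that turn once per orbit are classical solutions of the Clohessy–Wiltshire (1960) equations, and Pénot and Balakrishnan (2026) fill one such cluster with a hexagonal lattice. Layering bands along great circles is familiar from filament winding. Spherical zones with logarithmic multiplicity are studied by Bezdek et al. (2017). Our safety proof for the controller adapts the positive-system argument of Franchi et al. (2016), and the capacity upper bound rests on Hales (2005).

Section 2 formulates the problem and states the main results. Section 3 determines the capacity, and Section 4 shows that deviations are needed under a headway. Section 5 presents the controller, and Section 6 concludes.

## 2 Problem Formulation

We use a frame attached to the target. As in Franchi et al. (2016), the target motion is compensated by feedback, and the robots obey $\dot p_i=u_i$, $i=1,\dots,n$. Each robot is a ball of radius $r$ centered at $p_i$, and must remain in the shell

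$$\mathcal S=\{p:\ \rho-w\le\|p\|\le\rho\},\qquad 0<w\le\rho .$$

A *formation* is a family of smooth trajectories of period $2\pi/\omega$. Each lies on a fixed plane through the origin and winds once around the origin per period.

A formation has *deviation* at most $\lambda$ if, for every $i$, there is a uniform circular motion $p_i^\circ$ on the same plane, centered at the origin and with angular speed $\omega$, such that

$$\Big\|\frac{d^s}{dt^s}(p_i-p_i^\circ)\Big\|\le\lambda\,\omega^s,\qquad s=0,1,2 .$$

Given a *time headway* $\tau\ge0$, the formation is *safe* if at all times and for all $i\ne j$

$$\|p_i-p_j\|>2r,\qquad \|p_i-p_j\|\ge\tau\|\dot p_i-\dot p_j\|. \tag{1}$$

For $\tau=0$ this is ordinary collision avoidance. A positive headway also excludes close passes at high relative speed.

**Problem (Encirclement Capacity).** Find the largest number of robots in a safe formation of small deviation.

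Define

$$n^*=\frac{\operatorname{vol}\mathcal S}{4\sqrt2\,r^3},\qquad d=\max\{r,\ \tau\omega\rho\}.$$

Thus $n^*$ robots occupy the fraction $\pi/\sqrt{18}$ of the shell. We call $\tau\omega\rho$ the *headway distance*. We will use the bound $\operatorname{vol}\mathcal S\ge\frac{4\pi}{3}\rho^2w$.

**Theorem 1 (Capacity).** *For all $\varepsilon,\gamma\in(0,1)$ there is $C_0=C_0(\varepsilon,\gamma)$ with the following properties.*

*(a) If $w\ge C_0r$, every safe formation has $n\le(1+\varepsilon)n^*$.*

*(b) If $w\ge C_0d$, there is a safe formation with $n\ge(1-\varepsilon)n^*$ and deviation at most $\varepsilon\rho$.*

*(c) If $w\ge C_0d$ and $w\ge d\log^{C_0}(\rho/d)$, there is a safe formation with $n\ge(1-\varepsilon)n^*$ and deviation at most $d\,(\rho/d)^\gamma$.*

**Theorem 2 (Small Deviations).** *For every $A\ge1$ there is $C_A$ such that, if $0<\tau\omega\le1$, every safe formation of deviation at most $Ar$ satisfies*

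$$n\le C_A\,\frac{r}{\tau\omega\rho}\,n^* .$$

For example, let $w=\rho$, $\tau\omega\rho=r\log(\rho/r)$ and $\rho/r\to\infty$. A deviation of $r(\rho/r)^\gamma$ then allows $(1-o(1))n^*$ robots for every $\gamma>0$. Any fixed multiple of $r$ allows only $o(n^*)$.

## 3 Encirclement Capacity

### 3.1 The Static Bound

Hales (2005) proved that no packing of congruent balls in $\mathbb R^3$ has density above $\pi/\sqrt{18}$. By periodic repetition, a cube of side $s$ therefore contains at most $s^3/(4\sqrt2r^3)$ disjoint balls of radius $r$.

*Proof of Theorem 1(a).* Freeze the formation and tile space with cubes of side $s=\sqrt{rw}$. The robots centered in one cube lie in a cube of side $s+2r$. The cubes meeting $\mathcal S$ have total volume at most $\operatorname{vol}\mathcal S+O(\rho^2s)$. Hence

$$n\le(1+2r/s)^3\,(1+O(s/w))\,n^*=\big(1+O(\sqrt{r/w})\big)n^*. \qquad\square$$

### 3.2 Dividing a Layer into Tapes

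Fix $\kappa\in(0,1/10)$ and an integer $L\ge1$, and put $a=1-\kappa$. Throughout the rest of Section 3, $C$ and $c$ denote positive constants depending only on $\kappa$ and $L$.

Let $g(s)=\exp(-1/(1-s^2))$ for $0\le s<1$ and $g(s)=0$ for $s\ge1$. Set

$$h(y)=\int_{\mathbb R}g\big(\sqrt{y^2+u^2}\big)\,du,\qquad I=\int_{\mathbb R}h=\int_{\mathbb R^2}g(|\zeta|)\,d\zeta .$$

The function $h$ is smooth, even, bounded by $1$, non-increasing in $|y|$, and positive exactly on $(-1,1)$. For a unit vector $\nu$, we regard $x\mapsto h(\nu\cdot x/\eta)$ as the thickness profile of a *tape* laid along the great circle orthogonal to $\nu$.

For a small parameter $b>0$, define

$$B=b^{-1/L},\qquad \eta_l=B^{-l}\quad(0\le l\le L),\qquad M=K_0\log(1/b).$$

In particular, $\eta_0=1$ and $\eta_L=b$. The next lemma nearly fills a layer with tapes, and a tape with narrower tapes.

**Lemma 1.** *If $K_0$ is large enough and $b$ is small enough, depending on $\kappa$ and $L$, the following hold.*

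*(i) There are $J_1=\lfloor2aMB/I\rfloor$ unit vectors $\nu_j$ such that*

$$\sum_jh(\nu_j\cdot x/\eta_1)\le M\qquad\text{for all }x\in\mathbb S^2 .$$

*(ii) For every unit vector $\nu$ and every $1\le l<L$, there are $J=\lfloor a^5MB\rfloor$ unit vectors $\nu_j$ with $\|\nu_j-\nu\|\le\eta_l$ such that*

$$\sum_jh(\nu_j\cdot x/\eta_{l+1})\le M\,h(\nu\cdot x/\eta_l)\qquad\text{for all }x\in\mathbb S^2 .$$

*Proof.* In either case, write the desired inequality as $F(x)\le MH(x)$, and put $h_0=h(1-\kappa/2)$. We choose the $\nu_j$ independently at random. We first find a set $Z\subset\mathbb S^2$ such that

$$F=0\ \text{ outside }Z,\qquad H\ge h_0\ \text{ and }\ \mathbb EF\le aMH\ \text{ on }Z. \tag{2}$$

In case (i), take $\nu_j$ uniform and $Z=\mathbb S^2$. Since $\nu_j\cdot x$ is uniform on $[-1,1]$, each summand has mean $I/(2B)$. This gives (2).

In case (ii), write $\eta=\eta_l$ and $\eta'=\eta/B$. Choose $\zeta\in\nu^\perp$ with density proportional to $g(|\zeta|/(a\eta))$, and set

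$$\nu_j=\frac{\nu+\zeta}{\sqrt{1+|\zeta|^2}} .$$

Then $\|\nu_j-\nu\|\le\eta$. Put $y=\nu\cdot x$ and $\xi=\zeta\cdot x$. For small $b$ we have $\sqrt{1+\eta^2}\le1/a$, so the summand is at most

$$h\big(a(y+\xi)/\eta'\big). \tag{3}$$

This vanishes unless $|y|\le a\eta+\eta'/a\le(1-\kappa/2)\eta$. We may therefore take $Z=\{|y|\le(1-\kappa/2)\eta\}$.

On $Z$ we have $\chi:=\sqrt{1-y^2}\ge a$, and the density of $\xi$ is

$$\frac{h(\xi/(a\eta\chi))}{Ia\eta\chi}\le\frac{h(\xi/\eta)}{Ia^2\eta}.$$

As a function of $\xi$, expression (3) has integral $I\eta'/a$ and is supported in $|\xi+y|\le\eta'/a$. On that interval $h(\xi/\eta)\le H(x)/a$ when $B$ is large, because $h$ is even and uniformly continuous and $H(x)\ge h_0$. Each summand thus has mean at most $H(x)/(a^4B)$, which gives (2).

In both cases the summands lie in $[0,1]$ and have total variance at most $M$. For fixed $x\in Z$, Bernstein's inequality gives

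$$\mathbb P\big(F(x)>MH(x)-\kappa h_0M/2\big)\le e^{-cM}.$$

The function $F-MH$ has Lipschitz constant at most $CM/b^2$. It is therefore enough to avoid these events on a $cb^2$-net of $Z$, which has at most $Cb^{-4}$ points. These constants do not depend on $K_0$, so a union bound succeeds for large $K_0$. $\square$

### 3.3 Spinning Lenses

Consider a tape with normal $\nu$. Use coordinates in which $\nu=(0,0,1)$, and let $x_0(t)=(\cos t,\sin t,0)$. For $\zeta\in\mathbb C$ with $|\zeta|\le b$, define

$$\varphi=t+\operatorname{Re}(\zeta e^{\mathrm it}),\qquad
x_\zeta(t)=\frac{\big(\cos\varphi,\ \sin\varphi,\ \operatorname{Im}(\zeta e^{\mathrm i\varphi})\big)}{\sqrt{1+\big(\operatorname{Im}(\zeta e^{\mathrm i\varphi})\big)^2}} .$$

**Lemma 2.** *For small $b$, each curve $x_\zeta$ traverses a great circle once per period. Its unit normal $\nu_\zeta$ satisfies $\|\nu_\zeta-\nu\|\le b$. Moreover, $\|x_\zeta-x_0\|_{C^2}\le Cb$, and for all $t$*

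$$a|\zeta-\zeta'|\le\|x_\zeta(t)-x_{\zeta'}(t)\|\le|\zeta-\zeta'|/a. \tag{4}$$

*Proof.* The curve is orthogonal to the constant vector $(-\operatorname{Im}\zeta,-\operatorname{Re}\zeta,1)$, and $\varphi$ increases strictly, by $2\pi$ per period. The map $(\zeta,t)\mapsto x_\zeta(t)$ is smooth and periodic in $t$, which gives the $C^2$ bound. Its differential in $\zeta$ at $\zeta=0$ is

$$\zeta\mapsto\operatorname{Re}(\zeta e^{\mathrm it})\,\dot x_0(t)+\operatorname{Im}(\zeta e^{\mathrm it})\,\nu .$$

This is an isometry. On $|\zeta|\le b$ the differential differs from it by $O(b)$, uniformly in $t$, and (4) follows. $\square$

Thus a whole disc moves almost rigidly while each of its points follows a great circle exactly.

Place $m=\lfloor2\pi aM/b\rfloor$ lenses along the tape, with thickness profiles

$$G_j(x,t)=g\!\left(\frac{\|x-x_0(t+2\pi j/m)\|}{ab}\right),\qquad j=1,\dots,m .$$

At any time, a point of $\mathbb R^3$ belongs to at most $CM$ of their supports.

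**Lemma 3.** *For small $b$, we have $\sum_jG_j(x,t)\le M\,h(\nu\cdot x/b)$ for all $x\in\mathbb S^2$ and all $t$.*

*Proof.* Put $y=\nu\cdot x$. The sum vanishes unless $|y|\le ab$, so we may assume $h(y/b)\ge h(a)$.

Let $\theta_j\in(-\pi,\pi]$ be the difference in longitude between $x$ and the $j$-th center. If $G_j\ne0$, then $\theta_j=O(b)$, and the squared distance to that center is at least

$$y^2+\sin^2\theta_j\ge a^2(y^2+\theta_j^2).$$

Hence $G_j\le g\big((y^2+\theta_j^2)^{1/2}/b\big)$. The right side is unimodal in $\theta_j$ and bounded by $1$, and the $\theta_j$ have spacing $2\pi/m$. Comparison with the integral gives

$$\sum_jG_j\le1+\frac{mb}{2\pi}h(y/b)\le1+aMh(y/b).$$

The claim follows once $\kappa Mh(a)\ge1$. $\square$

### 3.4 Filling One Layer

Call a formation *stacked* if its robots can be numbered so that

$$\Big\|p_j(t)+e\,\frac{p_j(t)}{\|p_j(t)\|}-p_i(t)\Big\|>2r\qquad\text{for all }i<j,\ e\ge0\text{ and }t. \tag{5}$$

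In words, a robot can be lifted radially by any amount without hitting a robot of lower index. Taking $e=0$ shows that a stacked formation is collision-free.

**Proposition 1 (Thin Layer).** *There are $b_0$ and $K$, depending only on $\kappa$ and $L$, such that the following holds. Let $\omega=1$, $b\le b_0$, $0<r\le d$, and*

$$KM^{L+1}d\le W\le\frac{b}{KB^3}. \tag{6}$$

*Then the layer $1\le\|p\|\le1+W$ contains a stacked formation such that:*

1. *the number of robots is at least $a^{6L+13}$ times the value of $n^*$ for the layer;*
2. *the deviation is at most $Cb$, and all speeds are at most $3/2$;*
3. *the closed ball of radius $3d$ around each robot lies in the interior of the layer;*
4. *every pair always satisfies $\|p_i-p_j\|>3d$ or $\|\dot p_i-\dot p_j\|\le C\|p_i-p_j\|$.*

*Proof.* We build a moving cell for each lens, estimate how it bends, and fill it with a crystal.

*Cells.* Apply Lemma 1(i) once and Lemma 1(ii) recursively. This gives a tree of normals $\nu_{j_1\dots j_l}$, $1\le l\le L$. On each tape of level $L$, place the $m$ lenses of Section 3.3.

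Put $T=W/M^{L+1}$. The lens with address $(j_1,\dots,j_L,j)$ receives the floor

$$\beta(x,t)=\sum_{l=1}^L\frac W{M^l}\sum_{i<j_l}h\!\left(\frac{\nu_{j_1\dots j_{l-1}i}\cdot x}{\eta_l}\right)+T\sum_{i<j}G_i(x,t), \tag{7}$$

where the $G_i$ belong to its own tape. Its cell at time $t$ is

$$\big\{(1+\beta(x,t)+z)\,x:\ x\in\mathbb S^2,\ 0<z<TG_j(x,t)\big\}.$$

By Lemmas 1 and 3, the total thickness of the children of any node is at most the thickness of that node, in every direction $x$. Consequently, along every ray from the origin, the cells cut out disjoint intervals of $(1,1+W)$, in the lexicographic order of their addresses.

*Slopes.* The terms of level $l$ in (7) have total weight at most $CWB$. Each profile is $C/b$-Lipschitz as a function on $\mathbb R^3$, and at most $CM$ lens terms are active at any point. Therefore

$$\operatorname{Lip}_x\beta,\quad\operatorname{Lip}_x(\beta+TG_j)\ \le\ CWB/b\ \le\ \kappa, \tag{8}$$

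where the last step uses (6) with $K$ large.

*Time derivatives.* Shift time so that the points of the lens under consideration follow $x_\zeta(t)$, and put $\tilde\beta(\zeta,t)=\beta(x_\zeta(t),t)$. We claim that

$$|\partial_t^s\tilde\beta|\le CWB^3\quad(s=0,1,2),\qquad |\nabla_\zeta\partial_t\tilde\beta|\le CWB^2/b. \tag{9}$$

Let $\nu'$ be a normal of level $l$ occurring in (7). It shares its ancestor of level $l-1$ with the lens, so $\|\nu'-\nu_\zeta\|\le C\eta_{l-1}$. For $l=1$ this bound is trivial. Since $\nu_\zeta\cdot x_\zeta(t)=0$, the argument of the corresponding profile is

$$q=\frac{\nu'\cdot x_\zeta(t)}{\eta_l}=\frac{(\nu'-\nu_\zeta)\cdot x_\zeta(t)}{\eta_l}.$$

The second expression gives $|\partial_tq|,|\partial_t^2q|\le CB$. The first gives $|\nabla_\zeta q|,|\nabla_\zeta\partial_tq|\le C/b$. The chain rule and the weight bound $CWB$ prove (9) for the tape terms.

For the lens terms, use the frame rotating with the lens centers. There the centers are at rest, the first two time derivatives of $x_\zeta$ are $O(b)$, and $\nabla_\zeta x_\zeta$ and $\nabla_\zeta\partial_tx_\zeta$ are $O(1)$. So each $G_i(x_\zeta(t),t)$ has time derivatives $O(1)$ and mixed derivative $O(1/b)$. The active terms have total weight at most $CMT\le CW$. This proves (9).

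*Robots.* Let

$$\Omega=\Big\{(\zeta,z)\in\mathbb C\times\mathbb R:\ 7d\le z\le T\,g\big(|\zeta|/(a^2b)\big)-7d\Big\}.$$

Since $T\ge Kd$, for large $K$ we have

$$\operatorname{vol}\Omega\ge Ia^4b^2T-14\pi db^2\ge Ia^5b^2T .$$

The face-centered cubic lattice with minimum distance $2r/a^3$ has covolume $4\sqrt2r^3/a^9$. By averaging over translations, some translate has at least

$$\frac{a^{14}Ib^2T}{4\sqrt2\,r^3} \tag{10}$$

points in $\Omega$. In every lens, assign to each such label $(\zeta,z)$ a robot with trajectory

$$p(t)=\big(1+\tilde\beta(\zeta,t)+z\big)\,x_\zeta(t). \tag{11}$$

This trajectory is periodic, lies in $\nu_\zeta^\perp$, and winds once around the origin. By Lemma 2, (6) and (9), it is within $Cb$ of $x_0$ in $C^2$. A rotation of angle $O(b)$ carries $x_0$ into $\nu_\zeta^\perp$. This proves item 2 for small $b_0$.

*Robots in different lenses.* By (4), the thickness of the cell in the direction $x_\zeta(t)$ is at least $Tg(|\zeta|/(a^2b))$. So each robot is radially at least $7d$ from the floor and the ceiling of its cell.

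A displacement of at most $3d$ changes the radius by at most $3d$. It also changes the unit direction by at most $3d$, because radial projection is $1$-Lipschitz outside the unit ball. By (8), the closed ball of radius $3d$ around the robot lies in its cell. This proves item 3, and shows that robots in different cells are more than $3d$ apart.

Number the robots by cell, and within a cell by non-decreasing $z$. The outward ray from a point of one cell never meets an earlier cell. Hence (5) holds for robots in different cells.

*Robots in the same lens.* Write $\Delta$ for the difference between the later and the earlier robot, so that $\Delta z\ge0$, and lift the later one by $e\ge0$. For unit vectors $x,x'$,

$$\|Rx-R'x'\|^2=(R-R')^2+RR'\|x-x'\|^2. \tag{12}$$

Both radii are at least $1$, and $|\Delta\tilde\beta|\le\kappa\|\Delta x\|$ by (8). The distance between the robots is therefore at least

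$$\sqrt{(\Delta z+e)^2+\|\Delta x\|^2}-\kappa\|\Delta x\|\ \ge\ a^2\sqrt{\Delta z^2+|\Delta\zeta|^2}\ \ge\ 2r/a. \tag{13}$$

This completes the proof of (5).

By (6), (8), (9) and (11), the velocity is a $C$-Lipschitz function of the label on $\{|\zeta|\le b,\ 0\le z\le T\}$. Together with (13) for $e=0$, this proves item 4.

*Count.* For small $b$, the number of lenses is

$$J_1J^{L-1}m\ \ge\ \frac{2a^2MB}{I}\,(a^6MB)^{L-1}\,\frac{2\pi a^2M}{b}=\frac{4\pi a^{6L-2}M^{L+1}}{Ib^2}.$$

Multiplying by (10) gives at least $a^{6L+12}\,4\pi W/(4\sqrt2r^3)$ robots. The layer has volume at most $4\pi W(1+W)^2\le4\pi W/a$, which proves item 1. $\square$

### 3.5 Filling the Shell

*Proof of Theorem 1(b) and (c).* For (b), take $L=1$. For (c), take $L=\lceil12/\gamma\rceil$. Choose $\kappa$ so that $a^{6L+13}\ge1-\varepsilon/2$.

For (b), let $b\le b_0$ be a constant with $Cb\le\varepsilon$. For (c), let $b=(d/\rho)^{1-\gamma/2}$. Since $\rho/d\ge w/d\ge C_0$, we may assume that $\rho/d$ is as large as needed.

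Put $w_0=KM^{L+1}d$ and $\varepsilon_1=\varepsilon/20$. In both cases the hypotheses give $w_0\le\varepsilon_1w$ for large $C_0$. Starting from the outside, cut $\mathcal S$ into layers of thickness $w_0$. Stop before leaving $\mathcal S$ or entering the ball of radius $\varepsilon_1\rho$. The unused volume is at most

$$4\pi\rho^2(w_0+\varepsilon_1^2w)\le\tfrac{\varepsilon}{2}\operatorname{vol}\mathcal S .$$

Rescale each layer by its inner radius $\rho_0\in[\varepsilon_1\rho,\rho]$, and rescale time by $\omega$. The first inequality in (6) holds by the choice of $w_0$.

For the second, note that $W\le CM^{L+1}d/(\varepsilon_1\rho)$. In case (b), the quantities $b$, $B$ and $M$ are constants. In case (c), $M=O(\log(\rho/d))$ and $b/B^3\ge(d/\rho)^{1-\gamma/4}$. So (6) holds in both cases for large $\rho/d$.

Apply Proposition 1 in every layer. The union has at least $(1-\varepsilon)n^*$ robots. Its deviation is at most $Cb\rho$, which meets the stated bound in each case.

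Robots in different layers are more than $3d$ apart. Numbering the inner layers first makes the union stacked, and hence collision-free.

It remains to check the headway. A pair more than $3d$ apart has relative speed at most $3\omega\rho$, and $3\tau\omega\rho\le3d$. Every other pair satisfies $\|\Delta\dot p\|\le C\omega\|\Delta p\|$, and $C\tau\omega\le Cd/\rho\le1$. Thus (1) holds. $\square$

## 4 Necessity of the Deviation

We now show that, under a headway, a robot on an almost circular orbit reserves a patch that is long in the direction transverse to its motion.

*Proof of Theorem 2.* Set $\omega=1$ and $\delta=r/\rho$. We may assume $w\ge r$, since otherwise no robot fits.

*Reduction to a common path.* Write $p_i=Q_if_i$, where $Q_i$ is a $3\times2$ matrix with orthonormal columns and $f_i$ is within $Ar$ of $\rho_i(\cos t,\sin t)$ in $C^2$. At most $(5A+1)^3$ robots have $\rho_i<4Ar$, by a volume count. Set these aside.

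A bounded set of periodic $C^2$ functions is precompact in $C^1$. The remaining robots can therefore be divided into at most $C_Aw/r$ classes, in each of which the $f_i$ and their first derivatives differ by at most $r/2$. Fix a class, and let $f$ be the planar path of one of its members.

Take two robots of the class, and let $\sigma_1\ge\sigma_2$ be the singular values of $Q_1-Q_2$. Since $f$ winds around the origin, at some time it is parallel to a right singular vector for $\sigma_2$. The deviation of $f$ is at most a quarter of its reference radius, so the component of $\dot f$ orthogonal to $f$ has length at least $|f|/4$. At that time,

$$\|\Delta p\|\le\sigma_2|f|+r,\qquad \|\Delta\dot p\|\ge\sigma_1|f|/4-r .$$

Condition (1) gives first $\sigma_2|f|>r$, and then $\tau\sigma_1|f|/4\le3\sigma_2|f|$. Hence

$$\sigma_2\ge\delta,\qquad \sigma_2\ge\tau\sigma_1/12. \tag{14}$$

*Disjoint patches.* Put $x_i(s)=Q_i(\cos s,\sin s)^T$, $\nu_i=x_i\times\dot x_i$ and $\ell=\tau/100$. Define

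$$P_i=\{x_i(s)\cos y+\nu_i\sin y:\ |s|\le\delta/8,\ |y|\le\ell\}\subset\mathbb S^2 .$$

We claim that these patches are disjoint within a class. Suppose that $q\in P_1\cap P_2$, with parameters $(s_i,y_i)$. Write $X_i=x_i(s_i)$ and $V_i=\dot x_i(s_i)$.

The singular values $\sigma_1',\sigma_2'$ of the matrix with columns $\Delta X,\Delta V$ differ from $\sigma_1,\sigma_2$ by at most $\delta/4$. So (14) gives

$$\sigma_2'\ge\tau\sigma_1'/20>0. \tag{15}$$

On the other hand, $V_i\perp q$ and $X_i=q\cos y_i-(q\times V_i)\sin y_i$. With $\bar V=(V_1+V_2)/2$, we obtain

$$\Delta X=q\,\Delta\cos y-(q\times\bar V)\,\Delta\sin y-(q\times\Delta V)\,\frac{\sin y_1+\sin y_2}{2}.$$

The middle term is parallel to $\Delta V$, because $\Delta V$ is orthogonal to both $q$ and $\bar V$. Also,

$$|\Delta\cos y|\le|\Delta\sin y|\tan\ell=|q\cdot\Delta\nu|\tan\ell\le2\sigma_1'\tan\ell .$$

Consequently,

$$\sigma_1'\sigma_2'=\|\Delta X\times\Delta V\|\le3(\sigma_1')^2\tan\ell ,$$

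which contradicts (15).

Each patch has area $(\delta/2)\sin\ell$, so a class has $O(1/(\delta\tau))$ members. Summing over the classes and restoring the robots set aside gives $n\le C_Aw\rho/(r^2\tau)$. Since $n^*\ge c\rho^2w/r^3$, the theorem follows. $\square$

## 5 Safe Encirclement Control

Consider a stacked formation, such as those constructed for Theorem 1. Write the trajectory of robot $i$ as $R_i(\omega t)\,x_i(\omega t)$, with $\|x_i\|=1$. The robot stores only its own functions $R_i$ and $x_i$.

We describe its actual position on its plane by a phase $\psi_i\in\mathbb R$ and a radial offset $e_i\ge0$:

$$p_i=\big(R_i(\psi_i)+e_i\big)\,x_i(\psi_i). \tag{16}$$

Any choice of $\dot\psi_i$ and $\dot e_i$ is realized by taking $u_i$ to be the time derivative of (16). For a gain $k>0$, let

$$\dot\psi_i=\omega+k(\psi_{i-1}-2\psi_i+\psi_{i+1}),\qquad
\dot e_i=k(e_{i-1}-2e_i+e_{i+1}), \tag{17}$$

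with the conventions $\psi_0=\psi_1$, $e_0=0$, $\psi_{n+1}=\psi_n$ and $e_{n+1}=e_n$. Each robot communicates with at most two others.

**Proposition 2 (Convergence with Collision Avoidance).** *There is $\Lambda>0$, depending on the formation, such that the cone*

$$e_1\ge0,\qquad e_i-e_{i-1}\ge\Lambda|\psi_i-\psi_{i-1}|\quad(i=2,\dots,n) \tag{18}$$

*is invariant under (17), and all inter-robot distances exceed $2r$ on it. From every initial state in the cone, the robots converge exponentially to the formation, up to a common time shift.*

*Proof.* We establish the three assertions separately.

*Collision avoidance.* By (5) and compactness, there is $\theta>0$ such that robots $i<j$ are more than $2r$ apart whenever

$$e_i=0,\qquad 0\le e_j\le2\rho,\qquad|\psi_i-\psi_j|\le\theta .$$

Take $\Lambda=2\rho/\theta$. On the cone, $e_i\ge0$ and $e_j-e_i\ge\Lambda|\psi_j-\psi_i|$ for all $i<j$.

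By (12), subtracting $e_i$ from both offsets cannot increase the distance, so we may assume $e_i=0$. If $e_j\le2\rho$, the phases differ by at most $\theta$ and the pair is separated. If $e_j>2\rho$, the radii differ by more than $\rho+r\ge2r$.

*Invariance.* Define

$$\alpha_i^\pm=e_i-e_{i-1}\pm\Lambda(\psi_i-\psi_{i-1}),$$

so that $\alpha_1^\pm=e_1$ and $\alpha_{n+1}^\pm=0$. From (17),

$$\dot\alpha_i^\pm=k(\alpha_{i-1}^\pm-2\alpha_i^\pm+\alpha_{i+1}^\pm)\quad(2\le i\le n),\qquad
\dot e_1=k\Big(\frac{\alpha_2^++\alpha_2^-}{2}-e_1\Big).$$

All off-diagonal coefficients of this linear system are nonnegative. It therefore preserves the nonnegative orthant, which is exactly (18).

*Convergence.* The variables $\psi_i-\omega t$ follow the consensus dynamics of a path, and converge exponentially to their mean. The offsets obey a symmetric linear system with quadratic form $-k\big(e_1^2+\sum_{i\ge2}(e_i-e_{i-1})^2\big)$. This form is negative definite, so the offsets decay exponentially. $\square$

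The robots need not start on their planes. Suppose that robot $1$ is at least $\rho$ from the target, and that each subsequent robot is at least $\rho+2\pi\Lambda$ farther out. Each can then move on its own sphere to its plane without collisions, after which (18) holds with $\psi_i\in[0,2\pi)$.

During the transient, Proposition 2 guarantees only the distance $2r$. Confinement to the shell and the headway are properties of the limiting formation.

## 6 Conclusions

Requiring every robot to revolve on a plane through the target, at almost constant radius and angular speed, costs asymptotically nothing in density. A shell that is thick relative to the robots and their headway distance holds essentially as many encircling robots as stationary ones. When the headway distance is much larger than the robot radius, deviations of a bounded number of robot radii are not enough.

These results are asymptotic. The constants are large and have not been optimized, and we report no simulations. Further work could address:

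- the sharp density when the angular speed is exactly constant and only the radius varies;
- the sharp capacity of exact circles without a headway, to which Theorem 2 does not apply;
- designs for moderate $\rho/r$, with decentralized assignment of the orbits.
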